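\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathsf T}
\newcommand{\XX}{\mathbf X}
\newcommand{\Reg}{\mathcal R}
\newcommand{\KK}{\mathcal K}
\newcommand{\spn}{\operatorname{span}}
\allowdisplaybreaks

\begin{document}
\title[Lie brackets and change point estimation]{Lie brackets and the optimal rate of change point estimation for discretely observed diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{adaptive estimation, change point estimation, degenerate diffusion processes, discrete observations, minimax rate}

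\begin{abstract}
A possibly degenerate diffusion process is observed in all its coordinates with step $h\to0$, and its coefficients undergo one change of fixed size. We show that the optimal error for the time of the change is exactly of order $h^{w/2}$, where $w\in\{0,2,3,4,\dots\}$ is computed from the Lie brackets of the two regimes, or else is smaller than every power of $h$. The rates known for the drift and diffusion parameters of elliptic models are the cases $w=0$ and $w=2$. Every $w\ge3$ also occurs, and then the error is of smaller order than the sampling step. A single estimator, which uses no knowledge of the coefficients or of $w$, attains the rate in all cases without logarithmic loss. We assume smooth coefficients of polynomial growth, a rank condition that all analytic coefficients satisfy, bounded moments, and a density before the change. The horizon is either fixed, or grows at most polynomially in $1/h$ while both regimes are ergodic.
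\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Let $\{X_t\}_{t\ge0}$ be the $d$-dimensional solution of
\begin{align}\label{sde}
\dd X_t=
\begin{cases}
b_1(X_t)\dd t+a_1(X_t)\dd W_t,& t<t_*,\\
b_2(X_t)\dd t+a_2(X_t)\dd W_t,& t\ge t_*,
\end{cases}
\end{align}
where $W$ is an $r$-dimensional standard Wiener process independent of $X_0$. Put $A_k=a_ka_k^\TT$. These matrices may be singular. The data are $\{X_{t_i}\}_{i=0}^n$, where $t_i=ih$, $h=h_n\to0$ and $T=nh$. The aim is to estimate $t_*=\tau_*T$, where $\tau_*$ ranges over a fixed interval $[\underline\tau,\overline\tau]$ with $0<\underline\tau<\overline\tau<1$. The coefficients and the law of $X_0$ do not depend on $n$.

On a fixed horizon, the time of a volatility change was estimated by De Gregorio and Iacus (2008) and Iacus and Yoshida (2012) in parametric models, and by Bibinger et al.\ (2017) for scalar semimartingales. In ergodic parametric models, Tonaki et al.\ (2020) constructed tests that separate a change of the diffusion parameter from a change of the drift parameter. Tonaki et al.\ (2021), the starting point of this paper, then estimated the change point. For a change of fixed size they obtained the rate $n$ for $\tau_*$ when the diffusion parameter changes, and the rate $T$ when only the drift parameter changes. In terms of $t_*$, the errors are $O_p(h)$ and $O_p(1)$. They assume nonsingular $A_k$, a correct parametric model, $nh^2\to0$, and two regimes that are separated uniformly in the state. Tonaki and Uchida (2021) allow both parameters to change.

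These results raise three questions. What decides the rate? Are $n$ and $T$ the only possibilities? How much must be known about the model to attain the best rate?

A simple example shows that there are other rates. Let $\dd Y_t=(U_t+\beta_k)\dd t$ and $\dd U_t=\dd W_t$ in regime $k$, and let $t_*=t_{i-1}+u$ with $0<u<h$. Then
\begin{align*}
Y_{t_i}-Y_{t_{i-1}}-\frac h2(U_{t_{i-1}}+U_{t_i})\sim N\Bigl(\beta_1u+\beta_2(h-u),\ \frac{h^3}{12}\Bigr).
\end{align*}
If $\beta_1\ne\beta_2$ are known, this single increment gives $t_*$ with an error of order $h^{3/2}$.

We answer the three questions under the regularity conditions \textbf{[C1]}--\textbf{[C4]} below, which require neither ellipticity nor H\"ormander's condition. We attach to the pair of regimes an order $w\in\{0,2,3,\dots,\infty\}$. Apart from the case $w=0$, it is the least weight, at least $2$, of the Lie brackets needed to express the difference of the drifts. For finite $w$, no estimator has an error of smaller order than $h^{w/2}$, even if all coefficients are known (Theorem \ref{th1}). One estimator, computed from the data alone, attains this order in every model (Theorem \ref{th2}). Thus ignorance of the model costs nothing in the rate.

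For degenerate diffusions without a change, parameter estimation was studied by Ditlevsen and Samson (2019), Gloter and Yoshida (2020) and Iguchi et al.\ (2023). In their models, drift parameters of smoother coordinates are estimated faster. We are not aware of earlier results on change point rates for degenerate diffusions.

Several tools are borrowed. Weighted brackets and exponential coordinates come from Rothschild and Stein (1976) and Nagel et al.\ (1985). The lower bound uses the gradient estimates of Kusuoka and Stroock (1987) and Kusuoka (2003). Locating a corner inside a grid cell by intersecting two extrapolations is the subcell resolution of Harten (1989). A diffusion path cannot be extrapolated as a graph, so we extrapolate the approximate polynomial relations between its coordinates, using a variant of the empirical Christoffel function (Lasserre and Pauwels, 2019). The resulting two sets are thin and curved in different ways. The key step is to choose coordinates in which both are contained in suitable boxes.

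The order $w$ and the main results are given in Section \ref{sec2}. The estimator is constructed in Section \ref{sec3}. Section \ref{sec4} computes $w$ in examples, and Section \ref{sec5} contains the proofs.

\section{Main Results}\label{sec2}
We identify vector fields with first order differential operators. For $k=1,2$, let $V_1^k,\dots,V_r^k$ be the columns of $a_k$, and let $V_0^k=b_k-\frac12\sum_{i=1}^r(\partial_xV_i^k)V_i^k$ be the Stratonovich drift. Regime $k$ has generator $L_k=V_0^k+\frac12\sum_{i=1}^r(V_i^k)^2$ and semigroup $P_t^k$. Put $\delta=V_0^2-V_0^1$.

A \emph{bracket of regime $k$} is one of $V_1^k,\dots,V_r^k$, or an iterated Lie bracket of length at least two formed from $V_0^k,\dots,V_r^k$. Its \emph{weight} is the number of its entries, with each $V_0^k$ counted twice. Set $F_0^k=\{0\}$ and
\begin{align*}
F_j^k(x)=\spn\{U(x): U\text{ is a bracket of regime $k$ of weight at most }j\}\subset\RR^d.
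\end{align*}
In space-time $\RR^{1+d}$, set $G_j^k=F_j^k$ for $j\le1$ and $G_j^k=F_j^k\oplus\RR(\partial_t+V_0^k)$ for $j\ge2$.

The following conditions are used throughout.
\begin{enumerate}
\item[\textbf{[C1]}] The functions $a_k,b_k$ are smooth, they and all their derivatives have polynomial growth, and $(b_1,A_1)\not\equiv(b_2,A_2)$.
\item[\textbf{[C2]}] There is an open set $\Reg\subset\RR^d$ with Lebesgue-null complement on which the spaces $F_i^1+F_j^2$, $G_i^1+G_j^2$ $(i,j\ge0)$ and $F_1^1+\RR(b_2-b_1)$ have constant dimensions, and on which each of $A_2-A_1$ and $b_2-b_1$ vanishes either everywhere or nowhere.
\item[\textbf{[C3]}] Neither regime explodes, and $\sup_{n,\tau_*}\sup_{t\le T}\EE|X_t|^q<\infty$ for all $q>0$. In the absence of a change, $X_t$ has a Lebesgue density for every $t>0$.
\item[\textbf{[C4]}] Either (a) $T$ is fixed, or (b) $T\to\infty$, $T\le h^{-\kappa}$ for some $\kappa>0$, and there are probability measures $\mu_k$ such that $P_t^k(x,\cdot)\to\mu_k$ in total variation as $t\to\infty$, for all $x$ and $k=1,2$.
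\end{enumerate}

\begin{rmk}\label{rmk1}
Condition \textbf{[C2]} holds for all real analytic coefficients. Indeed, an analytic matrix has maximal rank outside a closed null set. The maximal dimension of $F_j^k$ is constant from some index $j_0$ on, and $F_j^k=F_{j_0}^k$ for all $j\ge j_0$ wherever $F_{j_0}^k$ has this dimension. Hence only finitely many matrices are involved. Condition \textbf{[C4]}(b) asks for no mixing rate, and $T\le h^{-\kappa}$ is weaker than $nh^2\to0$.
\end{rmk}

For $x\in\Reg$, define the \emph{order of the change} by
\begin{align}\label{defw}
w=
\begin{cases}
0&\text{if }A_1(x)=A_2(x)\text{ and }b_2(x)-b_1(x)\in F_1^1(x),\\
\inf\{j\ge2:\ \delta(x)\in F_j^1(x)+F_j^2(x)\}&\text{otherwise},
\end{cases}
\end{align}
with $\inf\emptyset=\infty$. For $j\ge2$, the number $\dim(G_j^1+G_j^2)-\dim(F_j^1+F_j^2)$ is $1$ if $\delta\in F_j^1+F_j^2$ and $2$ otherwise. So by \textbf{[C2]}, $w$ does not depend on $x\in\Reg$.

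\begin{thm}\label{th1}
Assume \textbf{[C1]}--\textbf{[C4]} and $w<\infty$. For every sequence of estimators $\tilde t_n$, which may use the true coefficients,
\begin{align*}
\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\tau_*\in[\underline\tau,\overline\tau]}P\bigl(|\tilde t_n-t_*|\le c\,h^{w/2}\bigr)=0.
\end{align*}
\end{thm}

\begin{thm}\label{th2}
Let $\hat t_n$ be the estimator of Section \ref{sec3}, which is a function of $h$ and the data only. For every model satisfying \textbf{[C1]}--\textbf{[C4]} with $w<\infty$,
\begin{align*}
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{\tau_*\in[\underline\tau,\overline\tau]}P\bigl(|\hat t_n-t_*|>Mh^{w/2}\bigr)=0.
\end{align*}
If $w=\infty$, the same holds with any finite number in place of $w$.
\end{thm}

The optimal rate for $\tau_*$ is therefore $T$ if $w=0$, $n$ if $w=2$, and $nh^{1-w/2}$ if $3\le w<\infty$. The next statement is immediate.

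\begin{cor}
Assume \textbf{[C1]}--\textbf{[C4]}. There is an estimator of $t_*$ with error $o_p(1)$, uniformly in $\tau_*$, if and only if $w\ge2$. In that case the error $O_p(h)$ is attainable, so no optimal rate lies strictly between $T$ and $n$. The error $o_p(h)$ is attainable uniformly in $\tau_*$ if and only if $w\ge3$.
\end{cor}

\begin{rmk}
The constants in Theorem \ref{th2} depend on the model, and the tuning of the estimator is chosen for the asymptotic proof. We do not treat shrinking changes, partial observations or limit distributions.
\end{rmk}

\section{Estimation with unknown coefficients}\label{sec3}
The estimator is built in three steps. Ties are broken by any measurable rule. The three propositions assume \textbf{[C1]}--\textbf{[C4]} and hold uniformly in $\tau_*$.

\subsection{Estimation on the scale $1$}
This step is a nonparametric cusum procedure in the spirit of D\"umbgen (1991). Enumerate as $\psi_1,\psi_2,\dots$ the functions
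\begin{align*}
\omega\mapsto\tfrac12+\tfrac12\cos\bigl(\theta_0+\theta_1\cdot\omega(s_1)+\dots+\theta_q\cdot\omega(s_q)\bigr),\qquad\omega\in C([0,1],\RR^d),
\end{align*}
with $q\ge1$ and rational $\theta_l,s_l$. They are Lipschitz, take values in $[0,1]$ and separate probability measures. Let $X^h$ be the linear interpolation of the data, and put $z_l^j=\psi_j(X^h_{l-1+\cdot})$ for $1\le l\le\lfloor T\rfloor$. Let $\bar z_1^j$ and $\bar z_2^j$ be the means of the first and the last $\lfloor\sqrt T\rfloor$ of these values. Choose $j\le n$ maximizing $2^{-j}|\bar z_2^j-\bar z_1^j|$, and set
\begin{align*}
\hat t^{(1)}=\underset{0\le L\le\lfloor T\rfloor}{\operatorname{argmin}}\ (\bar z_2^j-\bar z_1^j)\sum_{l=1}^L\Bigl(z_l^j-\frac{\bar z_1^j+\bar z_2^j}2\Bigr).
\end{align*}
If $T<1$, set $\hat t^{(1)}=0$.

\begin{prop}\label{prop1}
$\hat t^{(1)}-t_*=O_p(1)$.
\end{prop}

\subsection{Estimation on the scale $h$}
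With $\Delta X_i=X_{t_i}-X_{t_{i-1}}$, put
\begin{align*}
\phi_i=h^{-1}(1,X_{t_{i-1}},X_{t_i})\otimes\Delta X_i\in\RR^{(2d+1)d}.
\end{align*}
Let $m=\lceil h^{-1/4}\rceil$ and $\mathcal B_j=\{(j-1)m+1,\dots,jm\}$, and let $\bar\phi_j$ be the mean of $\phi_i$ over the block $\mathcal B_j$. Define
\begin{align}\label{defS}
S(j,j')=\max\Bigl\{u\cdot(\bar\phi_{j'}-\bar\phi_j):\ |u|^2+\frac1m\sum_{i\in\mathcal B_j\cup\mathcal B_{j'}}(u\cdot\phi_i)^2\le1\Bigr\}.
\end{align}
An index $j$ with $3\le j\le\lfloor n/m\rfloor-2$ is an \emph{alarm} if $S(j-1,j+1)>h^{1/16}$. If there is no alarm, set $\hat t^{(2)}=\hat t^{(1)}$. Otherwise let $\hat\jmath$ be the first alarm, and let $\hat u$ attain $S(\hat\jmath-2,\hat\jmath+2)$. Set $\hat t^{(2)}=\hat l h$, where $\hat l$ minimizes
\begin{align*}
\Phi(l)=\sum_{i=(\hat\jmath-2)m+1}^{l}\hat u\cdot\Bigl(\phi_i-\frac{\bar\phi_{\hat\jmath-2}+\bar\phi_{\hat\jmath+2}}2\Bigr),\qquad(\hat\jmath-2)m\le l\le(\hat\jmath+1)m.
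\end{align*}

\begin{prop}\label{prop2}
$\hat t^{(2)}-t_*=O_p(1)$ if $w=0$, and $\hat t^{(2)}-t_*=O_p(h)$ if $w\ge2$.
\end{prop}

\subsection{Estimation below the sampling step}
Write $\XX_t=(t,X_t)$. Take a pilot estimator $\tilde t$, an integer $N\ge3$ and a positive integer multiple $H$ of $h$. Let $\nu$ be the number of monomials of degree less than $N$ in $1+d$ variables, and put $\ell=N\nu$. With $l=\lfloor\tilde t/H\rfloor$, set
\begin{align*}
\mathcal J=[(l-1)H,(l+2)H],\qquad p_j^1=\XX_{(l-j)H},\qquad p_j^2=\XX_{(l+1+j)H}\qquad(1\le j\le\ell).
\end{align*}
For $p\in\RR^{1+d}$, let $v(p)\in\RR^\nu$ be the vector of these monomials evaluated at $p-p_\ell^1$. Define
\begin{align*}
\Lambda_k(p)&=\min_{c\in\RR^\ell}\Bigl\{|c|+H^{-N/2}\Bigl|v(p)-\sum_{j=1}^\ell c_jv(p_j^k)\Bigr|\Bigr\},\qquad k=1,2,\\
\Psi_{N,H}(s)&=\min_{y\in\RR^d}\{\Lambda_1(s,y)+\Lambda_2(s,y)\},\qquad s\in\mathcal J.
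\end{align*}
Since $\Lambda_k(p)$ is a norm of $v(p)$, the minima exist and $\Psi_{N,H}$ is continuous. If one of the required times lies outside $[0,T]$, put $\Psi_{N,H}=0$. A moderate value of $\Psi_{N,H}(s)$ means that some point at time $s$ obeys the approximate polynomial relations of the observations on both sides.

\begin{prop}\label{prop3}
Let $w\ge2$, let $N$ be fixed, and let $H\to0$ be deterministic with $P(|\tilde t-t_*|\le H)\to1$. Then
\begin{enumerate}
\item[(a)] $\Psi_{N,H}(t_*)=O_p(1)$;
\item[(b)] $\displaystyle\sup\Bigl\{\frac{|s-t_*|}{(1\vee\Psi_{N,H}(s))^N}:\ s\in\mathcal J,\ \Psi_{N,H}(s)\le H^{-1/4}\Bigr\}=O_p\bigl(H^{(w\wedge N)/2}\bigr)$.
\end{enumerate}
\end{prop}

We use this contrast twice. First take the pilot $\hat t^{(2)}$ and $H_0=h\lceil\log(1/h)\rceil$. Let $\hat t^{(3)}$ be the point of
\begin{align*}
\mathcal S=\{s\in\mathcal J:\Psi_{3,H_0}(s)\le\log(1/h)\}
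\end{align*}
nearest to $\hat t^{(2)}$, with $\hat t^{(3)}=\hat t^{(2)}$ if $\mathcal S$ is empty. Next take the pilot $\hat t^{(3)}$, and let $\hat s_N$ minimize $\Psi_{N,h}$ for each $N\ge3$. The final estimator is
\begin{align*}
\hat t_n=\hat s_{\hat N},\qquad\hat N=n\wedge\inf\bigl\{N\ge3:\ |\hat s_{N+1}-\hat s_N|>h^{N/2-1/4}\bigr\}.
\end{align*}

\section{Examples}\label{sec4}
The explicit models below have polynomial coefficients, so \textbf{[C2]} holds by Remark \ref{rmk1}. The stated orders give the optimal errors whenever the remaining conditions hold.

\subsection{Elliptic models}
If $A_1$ is nonsingular, then $F_1^1=\RR^d$. Hence $w=0$ if $A_1=A_2$, and $w=2$ otherwise. The rates $T$ and $n$ of Tonaki et al.\ (2021) are thus optimal under our conditions, and they need neither a parametric model nor uniform separation. This includes a change in the mean reversion speed or in the volatility of an Ornstein--Uhlenbeck process. These changes violate conditions [B1-II] and [B2-I](c) of that paper, respectively.

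\subsection{FitzHugh--Nagumo model}
Consider
\begin{align*}
\dd Y_t=\varepsilon^{-1}(Y_t-Y_t^3-U_t+s)\dd t,\qquad\dd U_t=(\gamma Y_t-U_t+\beta)\dd t+\sigma\dd W_t,
\end{align*}
with $\varepsilon,\sigma>0$. Here $F_1^k=F_2^k=\RR\partial_u$ and $F_3^k=\RR^2$. If the stimulus $s$ or the time scale $\varepsilon$ changes, then $w=3$. If these stay fixed and $\sigma$ changes, then $w=2$. If only $(\gamma,\beta)$ changes, then $w=0$.

\subsection{Linear systems}
Let $b_k(x)=B_kx+\beta_k$, and let $a_k$ be constant. Then $F_{2l+1}^k=F_{2l+2}^k$ is the column space of $(a_k,B_ka_k,\dots,B_k^la_k)$. Let $l\le\infty$ be the least index for which $F_{2l+1}^1+F_{2l+1}^2$ contains $\beta_2-\beta_1$ and the columns of $B_2-B_1$. If $l\ge1$, then $w=2l+1$. If $l=0$, then $w$ is $0$ or $2$ according as $A_1=A_2$ or not.

\subsection{Every order occurs}
For $d\ge3$, consider
\begin{align*}
\dd X_t^1=-X_t^1\dd t+\dd W_t^1,\qquad\dd X_t^l=\bigl(-X_t^l+1_{\{l=d,\ t\ge t_*\}}\bigr)\dd t+(X_t^1)^{l-2}\dd W_t^2\quad(2\le l\le d).
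\end{align*}
Put $\gamma(x_1)=\sum_{l=2}^dx_1^{l-2}\partial_l$. In both regimes $[V_0,\partial_1]=\partial_1$, $[\partial_1,\gamma^{(i)}]=\gamma^{(i+1)}$ and $[V_0,\gamma^{(i)}]=\gamma^{(i)}-x_1\gamma^{(i+1)}$. Therefore $F_j^k=\spn(\partial_1,\gamma,\dots,\gamma^{(j-1)})$. The fields $\partial_1,\gamma,\dots,\gamma^{(d-2)}$ are independent, and $\delta=\partial_d$ is a multiple of the last one. Hence $w=d-1$.

\subsection{How the two regimes interact}
Let $V_1^1=\partial_1$, $V_0^1=0$, $V_1^2=\partial_2$ and $V_0^2=\partial_1+\partial_2$. Then $\delta$ lies in no $F_j^1$ and in no $F_j^2$, but it lies in their sum, so $w=2$.

On the other hand, brackets that mix the regimes do not count. In $\RR^3$, let $V_1^1=\partial_1$, $V_0^1=0$, $V_1^2=\partial_2+x_1\partial_3$ and $V_0^2=\partial_3$. Then $\delta=[V_1^1,V_1^2]$, and yet $w=\infty$. Indeed, on the interval containing the change, $t_i-t_*=\Delta X_i^3-X^1_{t_i}\Delta X_i^2$ exactly. Both examples satisfy \textbf{[C1]}--\textbf{[C4]} for fixed $T$ and standard Gaussian $X_0$.

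\section{Proofs}\label{sec5}
Upper bounds are proved along an arbitrary sequence $\tau_*=\tau_{*,n}\in[\underline\tau,\overline\tau]$, which is equivalent to uniformity in $\tau_*$. Constants $C$ do not depend on $n$ or $\tau_*$, and $\mathcal F_t$ is the filtration of $(X_0,W)$.

We write $Z=O_L(u)$ if $(\EE|Z|^q)^{1/q}\le C_qu$ for every $q\ge1$, uniformly in all indices. By \textbf{[C4]}, $n$ is at most a power of $1/h$. Markov's inequality therefore gives
\begin{align}\label{max}
Z_i=O_L(u)\quad\Longrightarrow\quad\max_{i\le n}|Z_i|=o_p(h^{-\eta}u)\quad\text{for every }\eta>0.
\end{align}

For a word $I=i_1\cdots i_q$ in the letters $0,\dots,r$, let $\|I\|$ be its length with zeros counted twice. With $W_t^0=t$, define the iterated It\^o integrals $J^s_\emptyset=1$ and $J^s_{Ii}(t)=\int_0^tJ_I^s(u)\dd W^i_{s+u}$. Put $\mathcal L_0^k=\partial_t+L_k$, $\mathcal L_i^k=V_i^k$ for $i\ge1$, and $\mathcal L_I^k=\mathcal L_{i_1}^k\cdots\mathcal L_{i_q}^k$.

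Let $f(p,q)$ be a smooth function of two space-time points that depends on their times only through the difference, and whose derivatives of all orders have polynomial growth. Suppose that $s_0\le s\le s+t\le(s_0+1)\wedge T$ and that regime $k$ is in force on $(s,s+t)$. The It\^o--Taylor formula (Kloeden and Platen, 1992, Theorem 5.5.1), the Burkholder inequality, \textbf{[C1]} and \textbf{[C3]} give, for every $N\ge1$,
\begin{align}\label{IT}
f(\XX_{s_0},\XX_{s+t})=\sum_{\|I\|<N}\mathcal L_I^kf(\XX_{s_0},\XX_s)J_I^s(t)+O_L(t^{N/2}).
\end{align}
The operators act on the second argument.

\begin{lem}\label{lem1}
For every $\eta>0$ there is a compact $\KK\subset\Reg$ such that, in the absence of a change, $P(X_t\notin\KK)\le\eta$ for all $t\in[\underline\tau T,\overline\tau T]$ and all large $n$.
\end{lem}
\begin{proof}
Take open sets $O_j\uparrow\Reg$ with compact closures in $\Reg$. Under \textbf{[C4]}(a), the functions $t\mapsto P(X_t\notin O_j)$ are upper semicontinuous and decrease to $0$ by \textbf{[C2]} and \textbf{[C3]}. Dini's theorem makes the convergence uniform. Under \textbf{[C4]}(b), the law of $X_t$ tends to $\mu_1$ in total variation. Hence $\mu_1$ has a density and $\mu_1(O_j)\uparrow1$.
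\end{proof}

The next lemma provides coordinates adapted to both regimes at once.

\begin{lem}\label{lem2}
Let $w\ge2$ and $x_0\in\Reg$. There are weights $w_l^k\in\{1,2,\dots,\infty\}$ and smooth functions $\xi_l(p,q)$, for $0\le l\le d$ and $k=1,2$, with the following properties. The $\xi_l$ are defined for $p=(s,x)$ and $q=(t,y)$ with $x,y$ near $x_0$ and $t-s$ near $0$, and depend only on $(x,y,t-s)$. Moreover,
\begin{enumerate}
\item[(a)] $\xi_l(p,q)=-\xi_l(q,p)$;
\item[(b)] $\mathcal L_I^k\xi_l(p,p)=0$ whenever $\|I\|<w_l^k$;
\item[(c)] $|t-s|\le C\max\{|\xi_l(p,q)|:\ w_l^1\vee w_l^2\ge w\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $G_\infty^k=\RR^{1+d}$. Any two flags in a finite-dimensional space have a common adapted basis. Choose one for $(G_j^1(x_0))_j$ and $(G_j^2(x_0))_j$, and let $w_l^k$ be the least $j$ such that the $l$th basis vector belongs to $G_j^k(x_0)$. By \textbf{[C2]}, all the intersections $G_i^1\cap G_j^2$ are smooth vector bundles over $\Reg$. Extend the $l$th vector to a smooth time-independent section $Z_l$ of $G_{w_l^1}^1\cap G_{w_l^2}^2$. Near $x_0$ the $Z_l$ form a frame, and a dimension count gives
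\begin{align*}
G_j^k=\spn\{Z_l:w_l^k\le j\}.
\end{align*}
By the inverse function theorem, the relation $q=\exp(\sum_l\xi_lZ_l)(p)$ defines $\xi(p,q)$, where $\exp$ is the flow at time one. Reversing the flow gives (a).

For (b), fix $k$. Let $\mathcal D_j$ consist of the linear combinations, with smooth coefficients depending on $x$, of the products $Z_{l_1}\cdots Z_{l_q}$ with $q\ge0$ and $w_{l_1}^k+\dots+w_{l_q}^k\le j$. Leibniz' rule gives $\mathcal D_i\mathcal D_j\subset\mathcal D_{i+j}$. Since $V_i^k\in\mathcal D_1$ for $i\ge1$ and $\partial_t+V_0^k\in\mathcal D_2$, we have $\mathcal L_I^k\in\mathcal D_{\|I\|}$.

The bracket of sections of $G_i^k$ and $G_j^k$ is a section of $G_{i+j}^k$. So reordering the factors of a product changes it by a combination of shorter products of no larger weight. By induction on the length, $\mathcal D_j$ is spanned by the symmetrized products of weight at most $j$. For any smooth $f$ and any constant vector $\xi$,
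\begin{align*}
\Bigl(\sum_l\xi_lZ_l\Bigr)^qf(p)=\frac{\dd^q}{\dd u^q}\Big|_{u=0}f\Bigl(\exp\bigl(u\textstyle\sum_l\xi_lZ_l\bigr)(p)\Bigr).
\end{align*}
Thus at $p$ the symmetrized products are the partial derivatives in the coordinates $\xi(p,\cdot)$. The only one that does not annihilate $\xi_l(p,\cdot)$ at $p$ is $Z_l$, whose weight is $w_l^k$. This proves (b).

For (c), suppose $j=w_l^1\vee w_l^2<w$, so that $Z_l\in G_j^1\cap G_j^2$. If the time component $\alpha$ of $Z_l$ were nonzero at some point, then $j\ge2$ and $\alpha V_0^1+U_1=\alpha V_0^2+U_2$ there, with $U_k\in F_j^k$. This gives $\delta\in F_j^1+F_j^2$, contrary to \eqref{defw}. Hence only the $Z_l$ with $w_l^1\vee w_l^2\ge w$ have a time component. Integrating along the flow gives (c).
\end{proof}

\begin{lem}\label{lem3}
Fix $N$ and $\nu$, and put $\ell=N\nu$ and $J(t)=(J_I^0(t))_{\|I\|<N}$. For every $\eta>0$ there is $K$ with the following property. For every deterministic matrix $B$ with $\nu$ rows, every $\theta\in[0,3]$ and every $t\in[0,\ell+3]$, with probability at least $1-\eta$ there is $c\in\RR^\ell$ such that
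\begin{align*}
|c|\le K,\qquad BJ(t)=\sum_{j=1}^\ell c_jBJ(\theta+j-1).
\end{align*}
\end{lem}
\begin{proof}
[i] The processes $J_I^0$ are linearly independent. Indeed, if $\sum_Ie_IJ_I^0\equiv0$, then $e_\emptyset=0$, and uniqueness of the It\^o decomposition gives $\sum_Ie_{Ii}J_I^0\equiv0$ for each letter $i$. Induction on the maximal length gives $e=0$.

Let $e\ne0$. By scaling, $\EE[J_I^0(t)J_{I'}^0(t)]$ is a constant times $t^{(\|I\|+\|I'\|)/2}$. By the symmetry $W\mapsto-W$, the constant is zero when $\|I\|+\|I'\|$ is odd. Hence $\EE(e\cdot J(t))^2$ is a nonzero polynomial in $t$ of degree less than $N$. An element of a finite sum of Wiener chaoses is either constant or has a density (Shigekawa, 1980). Therefore, among any $N$ distinct times, there is one at which $e\cdot J(t)\ne0$ almost surely.

[ii] Let $E$ be a subspace with $1\le\dim E\le\nu$, and write $s_j=\theta+j-1$. We claim that the projections of $J(s_1),\dots,J(s_\ell)$ onto $E$ span $E$ almost surely. By [i], the first $N$ projections are not all zero. Suppose that the first $iN$ do not span $E$. Put $s=s_{iN}$, and choose an $\mathcal F_s$-measurable unit vector $e\in E$ orthogonal to them. The identity
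\begin{align*}
J_I^0(s+u)=\sum_{I=I'I''}J^0_{I'}(s)J^s_{I''}(u)
\end{align*}
shows that $J(s+u)=\mathcal AJ^s(u)$, where $\mathcal A$ is an $\mathcal F_s$-measurable triangular matrix with unit diagonal. Apply [i] to $\mathcal A^\TT e$ conditionally on $\mathcal F_s$. Almost surely one of the next $N$ vectors is not orthogonal to $e$, so the rank increases. The claim follows after $\nu$ rounds.

[iii] The variable $\sigma(E,\theta)=\min_{e\in E,|e|=1}\sum_j(e\cdot J(s_j))^2$ is continuous in $(E,\theta)$, which ranges over a compact set. By [ii] and Dini's theorem, the upper semicontinuous functions $P(\sigma(E,\theta)\le\varepsilon)$ tend to $0$ uniformly as $\varepsilon\downarrow0$. For $B\ne0$, take for $E$ the row space of $B$. The projection of $J(t)$ onto $E$ is a combination of those of the $J(s_j)$ with $|c|\le|J(t)|\sigma(E,\theta)^{-1/2}$. This proves the lemma, the case $B=0$ being trivial.
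\end{proof}

For the lower bound we use the following theorem of Kusuoka (2003); see also Crisan et al.\ (2013, Theorem 6). Let $C_b^\infty$ denote the bounded smooth functions with bounded derivatives. Suppose that a Stratonovich equation has $C_b^\infty$ vector fields and satisfies the \emph{UFG condition}: for some $j_0$, every bracket is a combination, with $C_b^\infty$ coefficients, of brackets of weight at most $j_0$. If $D$ is a product of brackets of total weight $j$, then the semigroup satisfies
\begin{align}\label{KS}
\|DP_tf\|_\infty+\|P_tDf\|_\infty\le Ct^{-j/2}\|f\|_\infty,\qquad f\in C_c^\infty(\RR^d),\quad0<t\le1.
\end{align}

\begin{lem}\label{lem4}
Let $x_0\in\Reg$ and $k\in\{1,2\}$. There is a system of $C_b^\infty$ vector fields that satisfies the UFG condition and coincides with $(V_0^k,\dots,V_r^k,0,\dots,0)$ near $x_0$.
\end{lem}
\begin{proof}
We drop the index $k$. By \textbf{[C2]} there is $j_0$ with $F_j=F_{j_0}$ on $\Reg$ for all $j\ge j_0$. The bundle $F_{j_0}$ is involutive and is preserved by brackets with $V_0$. By Frobenius' theorem there are coordinates $(x',x'')$ on a box around $x_0$ in which $F_{j_0}$ is spanned by the $\partial_{x'_l}$. Write $V_0=(V_0',V_0'')$ in these coordinates. Since $[V_0,\partial_{x_l'}]\in F_{j_0}$, the component $V_0''$ depends on $x''$ only. After the box is shrunk, the chart extends to a diffeomorphism of $\RR^d$ that is affine outside a compact set. So we may work in these coordinates.

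Take a cutoff $\chi=\chi_1(x')\chi_2(x'')$ supported in the box, with $\chi_1=\chi_2=1$ on an open neighbourhood $O$ of $x_0$. Take $\chi_0\in C_c^\infty(O)$ equal to $1$ near $x_0$. Use the drift $(\chi V_0',\chi_2V_0'')$ and the noise fields $\chi V_1,\dots,\chi V_r$, together with the extra noise fields $(1-\chi_0)\partial_{x_l'}$.

Every bracket of the new system is $C_b^\infty$ and has zero $x''$-component. The brackets of weight at most $j_0$ span the $x'$-directions everywhere: the original ones do so on $O$, and the extra fields do so outside $O$. They span uniformly, because the extra fields are constant outside a compact set. Hence every $C_b^\infty$ field with zero $x''$-component is a $C_b^\infty$ combination of them.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Let $Q_s$ be the law of the data when $t_*=s$. Fix $\eta>0$ and take $\KK$ from Lemma \ref{lem1}. We first find, for large $n$, an interval in $[\underline\tau T,\overline\tau T]$ of length at least $c_0h^{w/2}$, with $c_0>0$ fixed, on which
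\begin{align}\label{TV}
\|Q_s-Q_{s'}\|_{\rm TV}\le2\eta+C\bigl(h^{-w/2}|s-s'|\bigr)^{1/2}.
\end{align}

[i] The case $w=0$. Since $A_1=A_2$, replacing $a_2$ by $a_1$ does not alter the law of $X$. On $\Reg$ we have $b_2-b_1=a_1\psi$ with $\psi$ smooth, because $a_1$ has constant rank. Let $s<s'\le s+1$. The two processes follow different equations only on $[s,s']$. Given $X_s\in\KK$, stop them on leaving a fixed compact neighbourhood of $\KK$ in $\Reg$. The probability of stopping before $s'$ is at most $C(s'-s)$. By Girsanov's theorem, the Kullback--Leibler divergence of the stopped laws on $[s,s']$ is at most $C(s'-s)$. Pinsker's inequality and the Markov property give \eqref{TV}.

[ii] The case $2\le w<\infty$. Choose $[t_{i-1},t_i]\subset[\underline\tau T,\overline\tau T]$, and let $s=t_{i-1}+u$ with $u\in[h/3,2h/3]$. Only the $i$th transition kernel $\Pi_u=P_u^1P_{h-u}^2$ depends on $u$. Hence
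\begin{align}\label{TV2}
\|Q_s-Q_{s'}\|_{\rm TV}\le\eta+\sup_{x\in\KK}\|\Pi_u(x,\cdot)-\Pi_{u'}(x,\cdot)\|_{\rm TV}.
\end{align}
By compactness it suffices to consider $x$ in a small closed ball around a point $x_0\in\KK$. Let $\tilde P_t^k$ be the semigroups of the systems in Lemma \ref{lem4}. Choose $\chi\in C_c^\infty(\Reg)$ with values in $[0,1]$, equal to $1$ on a neighbourhood of the ball, and supported in an open set on which both systems agree with the original ones. For $f\in C_c^\infty(\RR^d)$ with $|f|\le1$, put
\begin{align*}
g=\tilde P_{h-u}^2f,\qquad\Upsilon(u)=\tilde P_u^1(\chi g)(x).
\end{align*}
The probability of leaving $\{\chi=1\}$ within time $h$ tends to $0$. Thus $\Pi_uf(x)-\Upsilon(u)=o(1)$, uniformly in $f$, $u$ and $x$.

By It\^o's formula and the backward equation, $\Upsilon'(u)=\tilde P_u^1(L_1(\chi g)-\chi L_2g)(x)$. Here
\begin{align*}
L_1(\chi g)-\chi L_2g=\frac12\sum_{j=1}^r(V_j^1)^2(\chi g)-\frac\chi2\sum_{j=1}^r(V_j^2)^2g+(V_0^1\chi)g-\chi\,\delta g.
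\end{align*}
By \eqref{defw} and \textbf{[C2]}, we can write $\chi\delta=\sum_U\alpha_UU+\sum_{U'}\alpha_{U'}U'$. The sums run over the brackets of weight at most $w$ of regimes $1$ and $2$, respectively, and the coefficients are smooth multiples of $\chi$. Then
\begin{align*}
\chi\,\delta g=\sum_U\{U(\alpha_Ug)-(U\alpha_U)g\}+\sum_{U'}\alpha_{U'}U'g.
\end{align*}
Now every term of $\Upsilon'(u)$ has the form $\tilde P_u^1D_1(\alpha g)$ or $\tilde P_u^1(\alpha D_2\tilde P_{h-u}^2f)$, where $\alpha\in C_c^\infty$ and $D_k$ is a possibly empty product of brackets of regime $k$ of total weight at most $w$. Since $u\wedge(h-u)\ge h/3$, \eqref{KS} gives $|\Upsilon'(u)|\le Ch^{-w/2}$. The supremum in \eqref{TV2} is therefore at most $1\wedge(Ch^{-w/2}|u-u'|)+o(1)$, which gives \eqref{TV}.

[iii] Conclusion. Fix an integer $K$. For small $c$, the interval contains points $s_1,\dots,s_K$ with spacing $3ch^{w/2}$. The events $E_j=\{|\tilde t_n-s_j|\le ch^{w/2}\}$ are disjoint, so $\sum_jQ_{s_1}(E_j)\le1$. By \eqref{TV},
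\begin{align*}
\min_jQ_{s_j}(E_j)\le K^{-1}+2\eta+C(3Kc)^{1/2}.
\end{align*}
Let $n\to\infty$, then $c\downarrow0$, and finally $K\to\infty$ and $\eta\downarrow0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
For fixed $T$ there is nothing to prove, so assume \textbf{[C4]}(b). Let $\EE_k$ denote expectation for the stationary process of regime $k$, and put $m_k^j=\EE_k\psi_j$.

[i] Identifiability. Suppose the two stationary laws on $C([0,1],\RR^d)$ were equal. Then $P_t^1f=P_t^2f$ $\mu_1$-a.e.\ for each $f\in C_c^\infty$ and rational $t\in(0,1)$. Letting $t\downarrow0$ gives $(b_1,A_1)=(b_2,A_2)$ $\mu_1$-a.e. As $\mu_1(\Reg)=1$, this contradicts \textbf{[C1]} and \textbf{[C2]}. So $m_1^j\ne m_2^j$ for some $j$.

[ii] Ergodic averages. Let $g$ be a bounded measurable functional of paths of length $3$, and let $g_l$ be its value on $X|_{[l-2,l+1]}$. Let $\bar g_{1,L}$ and $\bar g_{2,L}$ be the means of the $L$ terms just before and just after the index $\lfloor t_*\rfloor$, for those $L$ for which the terms exist. We claim that for every $\varepsilon>0$,
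\begin{align}\label{erg}
\lim_{M\to\infty}\limsup_{n\to\infty}P\Bigl(\sup_{L\ge M}|\bar g_{k,L}-\EE_kg|>\varepsilon\Bigr)=0,\qquad k=1,2,
\end{align}
and that the means of the first and last $\lfloor\sqrt T\rfloor$ terms tend in probability to $\EE_1g$ and $\EE_2g$.

The stationary processes are mixing by \textbf{[C4]}(b). For them, the corresponding statements follow from Birkhoff's theorem for the unit shift and its inverse. Given $\eta>0$, choose $M_0$ so that the law of $X_{M_0}$ under regime $1$ is within $\eta$ of $\mu_1$, and $\mu_1P_{M_0}^2$ is within $\eta$ of $\mu_2$, in total variation. Then the laws of $X|_{[M_0,t_*]}$ and $X|_{[t_*+M_0,\infty)}$ are within $2\eta$ of the stationary ones. Only boundedly many terms involve other times, and they are negligible in the means. The claim follows.

[iii] Discretization. For $h\le h_0$, the difference $|z_l^j-\psi_j(X_{l-1+\cdot})|$ is at most $C_j$ times
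\begin{align*}
1\wedge\sup\{|X_s-X_{s'}|:\ s,s'\in[l-2,l+1],\ |s-s'|\le h_0\}.
\end{align*}
The stationary means of this functional tend to $0$ as $h_0\downarrow0$. Applying [ii] to it and to $\psi_j$ shows that the conclusions of [ii] hold for $z_l^j$, with limits $m_k^j$.

In particular $\bar z_k^j\to m_k^j$ in probability for each $j$. Because of the weights $2^{-j}$, the selected index lies, with probability tending to one, in a fixed finite set of indices with $m_1^j\ne m_2^j$. For each of them, \eqref{erg} shows that the criterion at all $L$ with $|L-\lfloor t_*\rfloor|\ge M$ exceeds its value at $\lfloor t_*\rfloor$, with probability arbitrarily close to one for large $M$ and $n$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop2}]
Define $i_*$ and $j_*$ by $t_{i_*-1}<t_*\le t_{i_*}$ and $i_*\in\mathcal B_{j_*}$. Put $x_*=X_{t_*}$. For $i\ne i_*$, let $k$ be the regime of the $i$th step. By \eqref{IT},
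\begin{align}\label{dec}
\phi_i=D_i+e_i,\qquad D_i=h^{-1}\Gamma_k(X_{t_{i-1}})\Delta W_i,\qquad e_i=c_k(X_{t_{i-1}})+\rho_i+O_L(h^{1/2}),
\end{align}
where
\begin{align*}
\Gamma_k(x)z=(1,x,x)\otimes a_k(x)z,\qquad c_k(x)=(1,x,x)\otimes b_k(x)+(0,0,A_k(x)).
\end{align*}
The $\rho_i$ collect the double It\^o integrals. They are martingale differences, and $\rho_i=O_L(1)$. In particular $e_i=O_L(1)$, whereas $D_i$ is only $O_L(h^{-1/2})$.

[i] There are no distant alarms. Let $|j-j_*|\ge2$, so that $\mathcal B_{j-1}$, $\mathcal B_j$ and $\mathcal B_{j+1}$ belong to one regime. Put
\begin{align*}
\Sigma=\sum_{i\in\mathcal B_{j+1}}D_i-\sum_{i\in\mathcal B_{j-1}}D_i,\qquad Q=\sum_{i\in\mathcal B_{j-1}\cup\mathcal B_{j+1}}D_iD_i^\TT.
\end{align*}
We use the method of mixtures (de la Pe\~na et al., 2009). The $D_i$ are conditionally symmetric and $\cosh y\le e^{y^2/2}$. Hence $\EE\exp(u\cdot\Sigma-u^\TT Qu/2)\le1$ for each fixed $u$. Integration over a standard Gaussian $u$ gives
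\begin{align*}
\EE\Bigl[\det(\mathrm{Id}+Q)^{-1/2}\exp\bigl(\tfrac12\Sigma^\TT(\mathrm{Id}+Q)^{-1}\Sigma\bigr)\Bigr]\le1.
\end{align*}
By Markov's inequality at level $n^2$ and \eqref{max}, we have $\Sigma^\TT(\mathrm{Id}+Q)^{-1}\Sigma\le C\log(1/h)$ for all such $j$, with probability tending to one. We may also assume that $\max_i|e_i|\le h^{-1/100}$. If $u$ satisfies the constraint in \eqref{defS}, then
\begin{align*}
u^\TT(\mathrm{Id}+Q)u\le1+2\sum(u\cdot\phi_i)^2+2\sum|e_i|^2\le Cmh^{-1/50}.
\end{align*}
By the Cauchy--Schwarz inequality, $|u\cdot\Sigma|/m\le C\sqrt{\log(1/h)}\,h^{1/8-1/100}$.

By \eqref{dec}, the difference of the two block means of $e_i$ is $O_L(m^{-1/2}+(mh)^{1/2})=O_L(h^{1/8})$. With \eqref{max}, we conclude that $\max_{|j-j_*|\ge2}S(j-1,j+1)=o_p(h^{1/16})$.

Thus, with probability tending to one, either $\hat t^{(2)}=\hat t^{(1)}$ or $|\hat t^{(2)}-t_*|\le3mh$. Together with Proposition \ref{prop1}, this settles the case $w=0$. From now on $w\ge2$, and $i\ne i_*$ ranges over the blocks $\mathcal B_{j_*-3},\dots,\mathcal B_{j_*+3}$.

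[ii] There is an alarm at $j_*$. By Lemma \ref{lem1} we may assume that $x_*$ lies in a fixed compact subset of $\Reg$. We construct a bounded random vector $u_0$ with
\begin{align}\label{u0}
u_0\cdot(c_2-c_1)(x_*)=1,\qquad\max_i|u_0\cdot D_i|=o_p(1).
\end{align}
If $A_1\ne A_2$ on $\Reg$, take a bounded matrix $R$ with $\operatorname{tr}(R(A_2-A_1)(x_*))=1$. Choose $u_0$ so that $u_0\cdot\phi_i=h^{-1}\Delta X_i^\TT R\Delta X_i$ identically. Then $u_0\cdot D_i=0$, and \eqref{u0} holds.

Otherwise $A_1=A_2$ and $b_2-b_1\notin F_1^1$ on $\Reg$. There is then a smooth $\lambda:\Reg\to\RR^d$ with $\lambda^\TT a_1=\lambda^\TT a_2=0$ and $\lambda\cdot(b_2-b_1)=1$. Let $\lambda_*$ be its first order Taylor polynomial at $x_*$, and choose $u_0$ so that $u_0\cdot\phi_i=h^{-1}\lambda_*(X_{t_{i-1}})\cdot\Delta X_i$. With probability tending to one, for all $i$,
\begin{align*}
|u_0\cdot D_i|=h^{-1}\bigl|(\lambda_*-\lambda)(X_{t_{i-1}})\cdot a_k(X_{t_{i-1}})\Delta W_i\bigr|\le Ch^{-1}|X_{t_{i-1}}-x_*|^2|\Delta W_i|.
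\end{align*}
The right side is $O_L(mh^{1/2})=O_L(h^{1/4})$, so \eqref{u0} holds again.

Let $j_*-3\le j<j_*<j'\le j_*+3$. By \eqref{dec} and \eqref{u0}, $u_0\cdot(\bar\phi_{j'}-\bar\phi_j)=1+o_p(1)$, and the quadratic form in \eqref{defS} is $O_p(1)$ at $u_0$. Rescaling $u_0$ gives
\begin{align}\label{Slow}
1/S(j,j')=O_p(1).
\end{align}
Hence, with probability tending to one, $j_*$ is an alarm and $|\hat\jmath-j_*|\le1$. It suffices to treat each of these deterministic values of $\hat\jmath$ separately. For each of them, $\mathcal B_{\hat\jmath-2}$ precedes $i_*$ and $\mathcal B_{\hat\jmath+2}$ follows it.

[iii] The direction $\hat u$ tames $D_i$. Put $s_1=(j_*-4)mh$ and $s_2=t_{i_*}$. For $i$ in regime $k$, set
\begin{align*}
\omega_i=\Bigl(1,\frac{W_{t_{i-1}}-W_{s_k}}{\sqrt{mh}}\Bigr),\qquad\zeta_i=\omega_i\otimes\frac{\Delta W_i}{\sqrt h}.
\end{align*}
The $\zeta_i$ are martingale differences, and $\zeta_i=O_L(1)$. Expand $\Gamma_k(X_{t_{i-1}})$ from time $s_k$ by \eqref{IT} with $N=2$. This gives $D_i=\Theta_k\zeta_i+O_L(mh^{1/2})$, where the random matrix $\Theta_k$ does not depend on $i$. Put $\theta_k=\Theta_k^\TT\hat u$. Since $|\hat u|\le1$, \eqref{dec} and \eqref{max} give, uniformly in $i$,
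\begin{align}\label{dec2}
\hat u\cdot\phi_i=\hat u\cdot c_k(x_*)+\hat u\cdot\rho_i+\theta_k\cdot\zeta_i+o_p(1).
\end{align}

Let $\mathcal B$ be the block $\mathcal B_{\hat\jmath\pm2}$ that belongs to regime $k$, and put $\mathcal G=m^{-1}\sum_{i\in\mathcal B}\zeta_i\zeta_i^\TT$. The constraint on $\hat u$ and \eqref{dec2} give $\theta_k^\TT\mathcal G\theta_k=O_p(1)$. Moreover,
\begin{align*}
\mathcal G=\Bigl(\frac1m\sum_{i\in\mathcal B}\omega_i\omega_i^\TT\Bigr)\otimes\mathrm{Id}+O_L(m^{-1/2}).
\end{align*}
Every subsequence has a further subsequence along which the matrix in parentheses converges in law to $\int_\alpha^{\alpha+1}(1,W_t)(1,W_t)^\TT\dd t$ for some $\alpha\in[0,3]$. This limit is positive definite almost surely. Therefore $\mathcal G^{-1}=O_p(1)$, and so $\theta_k=O_p(1)$.

[iv] The minimizer of $\Phi$. Put $z_i=(\rho_i,\zeta_i)$ and $S=S(\hat\jmath-2,\hat\jmath+2)$. The block means of $z_i$ are $o_p(1)$. By \eqref{dec2}, the $i$th summand of $\Phi$ therefore equals
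\begin{align}\label{summand}
(-1)^kS/2+(\hat u,\theta_k)\cdot z_i+o_p(1),
\end{align}
uniformly in $i$. Doob's inequality gives $\EE\max_{L\le2^q}|\sum_{i=i_*+1}^{i_*+L}z_i|^2\le C2^q$. The same bound holds for the sums over $i_*-L\le i\le i_*-1$, since each is a difference of two values of a martingale with at most $2^q$ steps. Summing over dyadic ranges, we get
\begin{align*}
\EE\sup_{L\ge M}\Bigl|\frac1L\sum_{i=i_*+1}^{i_*+L}z_i\Bigr|^2+\EE\sup_{L\ge M}\Bigl|\frac1L\sum_{i=i_*-L}^{i_*-1}z_i\Bigr|^2\le\frac CM.
\end{align*}
Combine this with \eqref{Slow}, \eqref{summand} and $\theta_k=O_p(1)$. For large $M$ and $n$, with probability arbitrarily close to one, $\Phi(l)>\Phi(i_*)$ for all $l\ge i_*+M$, and $\Phi(l)>\Phi(i_*-1)$ for all $l\le i_*-1-M$. The step $i_*$ enters neither comparison. Hence $\hat l-i_*=O_p(1)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop3}]
On the event $|\tilde t-t_*|\le H$, the index $l$ differs from $\lfloor t_*/H\rfloor$ by at most one. For each of these three values, $t_*\in\mathcal J$. We may thus treat the times of the points $p_j^k$ as deterministic. Put $p_*=\XX_{t_*}$.

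[i] Proof of (a). Let $s$ be the time of $p_\ell^1$ if $k=1$, and let $s=t_*$ if $k=2$. By \eqref{IT}, for bounded $t$ and as long as regime $k$ is in force,
\begin{align*}
v(\XX_{s+Ht})=B\tilde J(t)+O_L(H^{N/2}),\qquad\tilde J_I(t)=H^{-\|I\|/2}J_I^s(Ht).
\end{align*}
The matrix $B$ has $\nu$ rows and is $\mathcal F_s$-measurable. The process $\tilde J$ is independent of $\mathcal F_s$ and has the law of $J$. On this time scale, the points $p_j^k$ occur at times $\theta,\dots,\theta+\ell-1$ for some $\theta\in[0,3]$, and $p_*$ occurs at a time in $[0,\ell+3]$. Lemma \ref{lem3}, applied conditionally on $\mathcal F_s$, gives $c=O_p(1)$ with
\begin{align*}
v(p_*)-\sum_jc_jv(p_j^k)=O_p(H^{N/2}).
\end{align*}
Hence $\Lambda_k(p_*)=O_p(1)$ for $k=1,2$, which proves (a).

[ii] Polynomial relations extrapolate. Every polynomial of degree less than $N$ can be written as $f=\hat f\cdot v$. The definition of $\Lambda_k$ gives the pathwise inequality
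\begin{align}\label{dual}
|f(p)|\le\Lambda_k(p)\Bigl\{\Bigl(\sum_{j=1}^\ell f(p_j^k)^2\Bigr)^{1/2}+H^{N/2}|\hat f|\Bigr\}.
\end{align}
Let $s\in\mathcal J$ satisfy $M:=1\vee\Psi_{N,H}(s)\le H^{-1/4}$. Choose $p=(s,y)$ with $\Lambda_1(p)\vee\Lambda_2(p)\le M$. Below, $K$ denotes $O_p(1)$ variables that do not depend on $s$.

We have $|p_j^k-p_*|\le K\sqrt H$. Applying \eqref{dual} to the coordinates of $q\mapsto q-p_*$ gives
\begin{align}\label{near}
|p-p_*|\le KM\sqrt H\le KH^{1/4}.
\end{align}

[iii] Proof of (b). By Lemma \ref{lem1} and a finite covering, we may assume that $X_{t_*}$ lies in a small ball around a point $x_0\in\Reg$, and use the functions $\xi_l$ of Lemma \ref{lem2}. We extend them by a smooth cutoff so that \eqref{IT} applies. By \eqref{near}, with probability tending to one all the points considered lie where the cutoff equals one.

Lemma \ref{lem2}(b) and \eqref{IT}, expanded from the earlier of the two points, give
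\begin{align*}
|\xi_l(p_j^1,p_*)|\le KH^{(w_l^1\wedge N)/2},\qquad|\xi_l(p_*,p_j^2)|\le KH^{(w_l^2\wedge N)/2}.
\end{align*}
By Lemma \ref{lem2}(a), the first bound also holds for $\xi_l(p_*,p_j^1)$.

Let $f_l$ be the Taylor polynomial of degree $N-1$ of $\xi_l(p_*,\cdot)$ at $p_*$. Then $|\hat f_l|\le K$ and $|\xi_l(p_*,q)-f_l(q)|\le C|q-p_*|^N$. In particular $|f_l(p_j^k)|\le KH^{(w_l^k\wedge N)/2}$. By \eqref{dual} and \eqref{near},
\begin{align*}
|\xi_l(p_*,p)|\le KMH^{(w_l^k\wedge N)/2}+K(M\sqrt H)^N\le KM^NH^{(w_l^k\wedge N)/2}.
\end{align*}
The left side does not depend on $k$, so we may use the larger of the two weights. Lemma \ref{lem2}(c) now gives $|s-t_*|\le KM^NH^{(w\wedge N)/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
By construction, $|\hat t^{(3)}-\hat t^{(2)}|\le2H_0$ and $|\hat s_N-\hat t^{(3)}|\le2h$ for every $N$. For $w=0$ the result thus follows from Proposition \ref{prop2}.

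Let $w\ge2$. Proposition \ref{prop2} gives $P(|\hat t^{(2)}-t_*|\le H_0)\to1$. By Proposition \ref{prop3}(a), $t_*\in\mathcal S$ with probability tending to one. On that event $|\hat t^{(3)}-\hat t^{(2)}|\le|t_*-\hat t^{(2)}|$. Hence $\hat t_n-t_*=O_p(h)$, which settles the case $w=2$.

Let $w\ge3$. Proposition \ref{prop3}(b) with $N=3$ gives
\begin{align*}
\hat t^{(3)}-t_*=O_p\bigl(H_0^{3/2}\log^3(1/h)\bigr)=o_p(h).
\end{align*}
So Proposition \ref{prop3} applies with the pilot $\hat t^{(3)}$ and $H=h$. Since $\Psi_{N,h}(\hat s_N)\le\Psi_{N,h}(t_*)=O_p(1)$, we obtain
\begin{align}\label{sN}
\hat s_N-t_*=O_p\bigl(h^{(w\wedge N)/2}\bigr)\quad\text{for every fixed }N\ge3.
\end{align}
Fix an integer $q$ with $3\le q\le w$. By \eqref{sN}, $\hat s_{N+1}-\hat s_N=O_p(h^{N/2})$ for $3\le N\le q$. Hence $\hat N\ge q+1$ with probability tending to one. On that event, the definition of $\hat N$ gives
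\begin{align*}
|\hat t_n-\hat s_{q+1}|\le\sum_{N\ge q+1}h^{N/2-1/4}=O(h^{q/2+1/4}).
\end{align*}
Together with \eqref{sN}, this yields $\hat t_n-t_*=O_p(h^{q/2})$. Take $q=w$ if $w$ is finite, and $q$ arbitrary if $w=\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BJV} Bibinger, M., Jirak, M. and Vetter, M. (2017). Nonparametric change-point analysis of volatility. \emph{Ann. Statist.} 45, 1542--1578.
\bibitem{CLL} Crisan, D., Litterer, C. and Lyons, T. (2013). Kusuoka--Stroock gradient bounds for the solution of the filtering equation. arXiv:1311.0480.
\bibitem{DI} De Gregorio, A. and Iacus, S. M. (2008). Least squares volatility change point estimation for partially observed diffusion processes. \emph{Comm. Statist. Theory Methods} 37, 2342--2357.
\bibitem{PLS} de la Pe\~na, V. H., Lai, T. L. and Shao, Q.-M. (2009). \emph{Self-Normalized Processes}. Springer.
\bibitem{DS} Ditlevsen, S. and Samson, A. (2019). Hypoelliptic diffusions: filtering and inference from complete and partial observations. \emph{J. R. Stat. Soc. Ser. B} 81, 361--384.
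\bibitem{Du} D\"umbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. \emph{Ann. Statist.} 19, 1471--1495.
\bibitem{GY} Gloter, A. and Yoshida, N. (2020). Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164.
\bibitem{Ha} Harten, A. (1989). ENO schemes with subcell resolution. \emph{J. Comput. Phys.} 83, 148--184.
\bibitem{IY} Iacus, S. M. and Yoshida, N. (2012). Estimation for the change point of volatility in a stochastic differential equation. \emph{Stochastic Process. Appl.} 122, 1068--1092.
\bibitem{IBG} Iguchi, Y., Beskos, A. and Graham, M. M. (2023). Parameter inference for degenerate diffusion processes. arXiv:2307.16485.
\bibitem{KP} Kloeden, P. E. and Platen, E. (1992). \emph{Numerical Solution of Stochastic Differential Equations}. Springer.
\bibitem{Ku} Kusuoka, S. (2003). Malliavin calculus revisited. \emph{J. Math. Sci. Univ. Tokyo} 10, 261--277.
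\bibitem{KuS} Kusuoka, S. and Stroock, D. (1987). Applications of the Malliavin calculus, Part III. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 34, 391--442.
\bibitem{LP} Lasserre, J. B. and Pauwels, E. (2019). The empirical Christoffel function with applications in data analysis. \emph{Adv. Comput. Math.} 45, 1439--1468.
\bibitem{NSW} Nagel, A., Stein, E. M. and Wainger, S. (1985). Balls and metrics defined by vector fields I: Basic properties. \emph{Acta Math.} 155, 103--147.
\bibitem{RS} Rothschild, L. P. and Stein, E. M. (1976). Hypoelliptic differential operators and nilpotent groups. \emph{Acta Math.} 137, 247--320.
\bibitem{Sh} Shigekawa, I. (1980). Derivatives of Wiener functionals and absolute continuity of induced measures. \emph{J. Math. Kyoto Univ.} 20, 263--289.
\bibitem{TKU20} Tonaki, Y., Kaino, Y. and Uchida, M. (2020). Adaptive tests for parameter changes in ergodic diffusion processes from discrete observations. arXiv:2004.13998.
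\bibitem{TKU21} Tonaki, Y., Kaino, Y. and Uchida, M. (2021). Estimation for change point of discretely observed ergodic diffusion processes. arXiv:2102.06871.
\bibitem{TU} Tonaki, Y. and Uchida, M. (2021). Change point inference in ergodic diffusion processes based on high frequency data. arXiv:2104.11438.
\end{thebibliography}

\end{document}
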